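# Convexity of Wasserstein Two-Sided Chance Constraints under General Norms and Non-Elliptical Reference Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A two-sided chance constraint over a Wasserstein ball is known to be convex when the ball is centered at a Gaussian, or a unimodal elliptical, distribution and transport is measured in the matching Mahalanobis norm. We relax both requirements. For every norm, every Wasserstein order and every radius, we prove convexity below an explicit risk level when the center is a mixture of elliptical distributions with different shapes, or has a smooth and strongly log-concave density. For a Gaussian center and the 1-Wasserstein distance, we determine exactly which norms give convexity at all radii. For example, Euclidean transport does so at every risk level below 1/2 if and only if the covariance matrix has condition number at most $17+12\sqrt2$. We also derive arbitrarily accurate conic inner approximations for a Gaussian center.

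## I. Introduction

Many safety conditions ask a random quantity to stay between two limits. In optimal power flow, generator outputs and line flows are of this kind. Such a condition is modeled by the two-sided chance constraint
$$\mathbb P\big[\ell\le x^\top\xi\le u\big]\ge 1-\epsilon,\tag{2SCC}$$
where $(x,\ell,u)\in\mathbb R^{n+2}$ are decision variables, $\xi$ is a random vector, and $\epsilon\in(0,1/2)$ is the risk level. Lubin, Bienstock and Vielma [3] proved that (2SCC) is convex when $\mathbb P$ is Gaussian, and [4] treated Gaussian mixtures with a common covariance structure.

Since $\mathbb P$ is only an estimate, one imposes the constraint on the whole ball $\mathcal P:=\{\mathbb Q: W_p(\mathbb Q,\mathbb P)\le\delta\}$. Here $W_p$, for $p\in[1,\infty]$, is the infimum of the $L^p$ norm of $\|\xi-\xi'\|$ over all couplings, and $\|\cdot\|$ is a norm on $\mathbb R^n$. The feasible region is
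$$\mathcal Z:=\Big\{(x,\ell,u):\ \inf_{\mathbb Q\in\mathcal P}\mathbb Q\big[\ell\le x^\top\xi\le u\big]\ge1-\epsilon\Big\}.$$

Shen and Jiang [1, Theorem 1] showed that $\mathcal Z$ is convex and closed if $p=1$, $\mathbb P=\mathcal N(\mu,\Sigma)$, and $\|\cdot\|$ is the Mahalanobis norm of $\Sigma$. In [2] they extended the convexity to elliptical, star unimodal $\mathbb P$. This is the strongest earlier result that we know of. With an elliptical center and the matching norm, all directions $x$ lead to the same one-dimensional problem, a reduction also used for individual constraints in [5].

Outside this setting, the literature on uncertain coefficients mostly treats the constraint as nonconvex. It uses mixed-integer formulations [6], [7], piecewise linear approximations for Gaussian mixtures [8], [9], or sequential convex approximation [10]. For chance constraints without ambiguity, convexity at small risk levels is studied in [11], [12].

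We measure the mismatch between the norm and a matrix $\Sigma\succ0$ by the *distortion*
$$\kappa(\Sigma):=\frac{\max\{|\Sigma^{1/2}x|:\|x\|_*=1\}}{\min\{|\Sigma^{1/2}x|:\|x\|_*=1\}}.$$
It equals one exactly for multiples of the Mahalanobis norm. The contributions are the following.

1. We prove that $\mathcal Z$ is convex for all $p$ and $\delta$ under two classes of non-elliptical centers (Theorems 1 and 2). For an arbitrary Gaussian mixture $\sum_kw_k\mathcal N(\mu_k,\Sigma_k)$ and an arbitrary norm, it suffices that
$$\epsilon<\min_k\,w_k\,\bar\Phi\Big(\sqrt{\kappa(\Sigma_k)^2-1}\Big).\tag{1}$$
In the setting of [1], both theorems give the full range $\epsilon<1/2$.
2. For a Gaussian center, $p=1$ and each $\epsilon$, we give a necessary and sufficient condition on the norm for convexity at all radii (Theorem 3). It yields the largest admissible distortion and shows that convexity can be lost by passing to an equivalent norm.
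3. We extend the conic inner approximation of [1] to every norm for which $\mathcal Z$ is convex (Proposition 3).

Sections II, III and IV prove these results in order.

*Notation.* Throughout, $n\ge2$, $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_*$ is the dual of $\|\cdot\|$. The standard Gaussian density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi:=1-\Phi$. For $\lambda\in(0,1)$ we write $a_\lambda:=(1-\lambda)a_0+\lambda a_1$ and $M_k(a_0,a_1):=((1-\lambda)a_0^k+\lambda a_1^k)^{1/k}$, with $M_0$ the weighted geometric mean.

## II. Convexity of $\mathcal Z$

### A. A criterion on the reference distribution

We assume that $x^\top\xi$ has no atoms under $\mathbb P$ when $x\ne0$. For $z=(x,\ell,u)$, define
$$T(x,u):=\mathbb P[x^\top\xi>u],\qquad V(z,\tau):=T(x,u-\tau)+T(-x,-\ell-\tau),$$
and, for $p<\infty$,
$$G(z):=\int_0^\infty p\tau^{p-1}\big[\epsilon-V(z,\tau)\big]^+d\tau .$$
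Part (b) of the next lemma is a version of the reformulations in [2], [6], [7].

**Lemma 1.**

(a) $\mathcal Z$ is a closed cone, and enlarging $[\ell,u]$ preserves membership. Also, $(0,\ell,u)\in\mathcal Z$ if and only if $\ell\le0\le u$.

(b) Let $\|x\|_*=1$. If $\delta>0$ and $p<\infty$, then $z\in\mathcal Z$ if and only if $G(z)\ge\delta^p$. Otherwise, $z\in\mathcal Z$ if and only if $V(z,\delta)\le\epsilon$.

(c) The function $\rho(x,c):=\min\{r:(x,c-r,c+r)\in\mathcal Z\}$ is finite. If it is convex on every segment along which $x\neq0$, then $\mathcal Z$ is convex.

*Proof.* First, $z\mapsto\mathbb Q[\ell\le x^\top\xi\le u]$ is upper semicontinuous for each $\mathbb Q$ by Fatou's lemma, so $\mathcal Z$ is closed. The rest of (a) is immediate.

Second, the distance from $\xi$ to the unsafe set is $d(\xi)=[\min\{u-x^\top\xi,\,x^\top\xi-\ell\}]^+$, and $\mathbb P[d\le\tau]=\min\{1,V(z,\tau)\}$ for $\tau\ge0$. Let $Q$ be the quantile function of $d$. The cheapest way to make mass $s$ unsafe is to move the nearest mass, so the infimal value of $W_p^p$ is $J(s):=\int_0^sQ^p$. By Fubini's theorem, $J(\epsilon)=G(z)$.

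If $J(\epsilon)\ge\delta^p>0$, then $J(s)>\delta^p$ for all $s>\epsilon$, and $z\in\mathcal Z$. If $J(\epsilon)<\delta^p$, then $J(s)<\delta^p$ for some $s>\epsilon$, and $z\notin\mathcal Z$. For $p=\infty$ and $\delta>0$, the worst unsafe mass lies between $\mathbb P[d<\delta]$ and $\mathbb P[d\le\delta]$, which are equal. The case $\delta=0$ is the definition.

Third, $\rho$ is finite by (b). It remains to show that $z_0+z_1\in\mathcal Z$ for $z_0,z_1\in\mathcal Z$. This follows from (a) if $x_0=0$ or $x_1=0$, and from the hypothesis if $0\notin[x_0,x_1]$. Otherwise we may assume $x_1=-sx_0$ with $0<s\le1$. The two safe events have probability above $1/2$, so they intersect, and hence $s\ell_0+\ell_1\le0\le su_0+u_1$. Then
$$z_0+z_1=(1-s)z_0+(0,\,s\ell_0+\ell_1,\,su_0+u_1)\in\mathcal Z.\qquad\blacksquare$$

The following criterion involves neither $p$ nor $\delta$. As in [1], [2], a Brunn–Minkowski type inequality handles the integral $G$. The new point is that tail probabilities need only be compared along chords of the dual unit sphere.

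**Proposition 1.** Suppose that there is an $\eta\in(0,1)$ such that
$$T(x_\lambda,u_\lambda)\le(1-\lambda)T(x_0,u_0)+\lambda T(x_1,u_1)\tag{2}$$
for all $\lambda$, whenever $\|x_i\|_*=1$ and $T(x_i,u_i)\le\epsilon$ for $i=0,1$, and $\|x_0-x_1\|_*\le\eta$. Then $\mathcal Z$ is convex and closed for all $p\in[1,\infty]$ and $\delta\ge0$.

*Proof.* Pick $z_0,z_1\in\mathcal Z$ with such $x_0,x_1$. Applying (2) to both tails gives
$$V(z_\lambda,\tau_\lambda)\le(1-\lambda)V(z_0,\tau_0)+\lambda V(z_1,\tau_1)$$
whenever $V(z_i,\tau_i)\le\epsilon$ for $i=0,1$. If $\delta=0$ or $p=\infty$, this yields $V(z_\lambda,\delta)\le\epsilon$.

Otherwise, let $H_0,H_1,H$ be the integrands of $G(z_0),G(z_1),G(z_\lambda)$. The arithmetic-geometric mean inequality gives $H(\tau_\lambda)\ge H_0(\tau_0)^{1-\lambda}H_1(\tau_1)^\lambda$ for all $\tau_0,\tau_1>0$. Under this condition, the Prékopa–Leindler inequality [13], [14] states that $\int H\ge(\int H_0)^{1-\lambda}(\int H_1)^\lambda$. Thus $G(z_\lambda)\ge\delta^p$.

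Now $s:=\|x_\lambda\|_*\in(0,1]$ and $V(z_\lambda/s,\tau)=V(z_\lambda,s\tau)\le V(z_\lambda,\tau)$. In both cases Lemma 1(b) gives $z_\lambda/s\in\mathcal Z$. Hence the cone $\mathcal Z$ contains all nonnegative combinations of $z_0$ and $z_1$. On a segment along which $x\ne0$, the function $\rho$ is therefore convex near each point, and so convex. Lemma 1(c) applies. $\blacksquare$

### B. Mixtures of elliptical distributions

Along a chord of the dual unit sphere, an ellipsoidal norm satisfies an inequality stronger than convexity.

**Lemma 2.** Let $\sigma(x):=|\Sigma^{1/2}x|$ and $\gamma:=\kappa(\Sigma)^2-1>0$. If $\|x_0\|_*=\|x_1\|_*=1$, then
$$\sigma(x_\lambda)\le M_{1-1/\gamma}\big(\sigma(x_0),\sigma(x_1)\big).$$

*Proof.* After a linear change of variables, assume $\Sigma=I$ and $|x_0|\le|x_1|$. Let $e$ be a subgradient of $\|\cdot\|_*$ at $x_0$, and put $d:=1/|e|$. Then $e^\top x_0=1$, $e^\top x_1\le1$, and $\min_{\|x\|_*=1}|x|\le d\le|x_0|$. Hence $|x_i|=d\sqrt{1+y_i^2}$ with $0\le y_0\le y_1\le\sqrt\gamma$.

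The angle between $e$ and $x_0$ is $\arctan y_0$, and that between $e$ and $x_1$ is at least $\arctan y_1$. So the angle between $x_0$ and $x_1$ is at least that between the planar vectors $d(1,y_0)$ and $d(1,y_1)$. These vectors have lengths $|x_0|$ and $|x_1|$, and therefore $|x_\lambda|\le d\sqrt{1+y_\lambda^2}$.

Finally, let $\chi$ be a primitive of $s^{-1/\gamma}$, so that $M_{1-1/\gamma}$ is the mean generated by $\chi$. The derivative of $y\mapsto\chi(\sqrt{1+y^2})$ is $y(1+y^2)^{-(1+1/\gamma)/2}$, which increases on $[0,\sqrt\gamma]$. Jensen's inequality gives the claim. $\blacksquare$

**Assumption 1.** $\mathbb P=\sum_kw_k\mathbb P_k$ is a finite mixture with positive weights such that:

(a) Under $\mathbb P_k$, each $x^\top\xi$ is distributed as $x^\top\mu_k+|\Sigma_k^{1/2}x|\,\zeta_k$, where $\Sigma_k\succ0$ and $\zeta_k$ has a symmetric density $f_k$.

(b) For some $t_k\ge0$, the function $s^{\kappa(\Sigma_k)^2-1}f_k(s)$ is nonincreasing on $(t_k,\infty)$.

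Condition (b) is a form of the $r$-decreasing property of Henrion and Strugarek [11]. For a Gaussian component it holds with $t_k=\sqrt{\kappa(\Sigma_k)^2-1}$.

**Theorem 1.** Suppose that Assumption 1 holds and $\epsilon<\min_kw_k\Pr[\zeta_k>t_k]$. Then $\mathcal Z$ is convex and closed for all $p\in[1,\infty]$ and $\delta\ge0$.

*Proof.* Take $(x_i,u_i)$ as in Proposition 1, with $\eta=1/2$. Since (2) is linear in the distribution, it suffices to prove it for each component. Fix one and drop its index. Put $\gamma:=\kappa(\Sigma)^2-1$, $\sigma_i:=\sigma(x_i)$ and $s_i:=(u_i-x_i^\top\mu)/\sigma_i$. From $w\Pr[\zeta>s_i]\le T(x_i,u_i)\le\epsilon$ we get $s_i>t$.

First, we claim that
$$\frac{u_\lambda-x_\lambda^\top\mu}{\sigma(x_\lambda)}=\frac{M_1(s_0\sigma_0,s_1\sigma_1)}{\sigma(x_\lambda)}\ge M_{1-\gamma}(s_0,s_1).$$
For $\gamma=0$, this holds because $\sigma(x_\lambda)\le\sigma_0=\sigma_1$. For $\gamma>0$, it follows from Lemma 2 and
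$$M_1(s_0\sigma_0,s_1\sigma_1)\ge M_{1-\gamma}(s_0,s_1)\,M_{1-1/\gamma}(\sigma_0,\sigma_1).$$
This is the reverse Hölder inequality for the conjugate exponents $1-\gamma$ and $1-1/\gamma$, or the arithmetic-geometric mean inequality if $\gamma=1$.

Second, let $\chi$ be a primitive of $s^{-\gamma}$. The derivative of $\Pr[\zeta>s]$ with respect to $\chi(s)$ is $-s^\gamma f(s)$, which is nondecreasing for $s>t$. Hence
$$\Pr[\zeta>M_{1-\gamma}(s_0,s_1)]\le(1-\lambda)\Pr[\zeta>s_0]+\lambda\Pr[\zeta>s_1].$$
The two steps give (2). $\blacksquare$

For Gaussian components, the hypothesis is (1). For a single component with unimodal $f$ and the matching norm, $t=0$ and the hypothesis is $\epsilon<1/2$. This covers the Gaussian centers of [1] and the elliptical, star unimodal densities of [2].

**Remark 1.** The proof uses the weights only to obtain $s_i>t$. Let $\mathbb P$ be the convolution of $\mathcal N(0,\Sigma)$ with any distribution whose support has Mahalanobis diameter $\Delta$. If $s_i\le t$ for one component, then $T(x_i,u_i)\ge\bar\Phi(t+\Delta)$. So the conclusion also holds for this $\mathbb P$ when $\epsilon<\bar\Phi(\Delta+\sqrt{\kappa(\Sigma)^2-1})$.

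**Remark 2.** At distortion one, the threshold $\min_kw_k/2$ in (1) cannot be raised. Take the Euclidean norm on $\mathbb R^2$ and $\mathbb P=(1-w)\mathcal N(0,I)+w\mathcal N((R,0),I)$, with $w/2<\epsilon<w\le1/2$. Define $s<0$ by $w\bar\Phi(s)=\epsilon$, and let $[\ell,u]=[-R,R+6s/5]$. As $R\to\infty$, the violation probability tends to $w\bar\Phi(6s/(5\sqrt2))<\epsilon$ at $x=(1,\pm1)$. At the midpoint $x=(1,0)$ it tends to $w\bar\Phi(6s/5)>\epsilon$. Thus $\mathcal Z$ is nonconvex for large $R$ and small $\delta$.

### C. Log-concave reference distributions

The next class requires no symmetry.

**Assumption 2.** $\mathbb P$ has density $e^{-W}$, where $W\in C^2(\mathbb R^n)$ and $\Sigma^{-1}\preceq\nabla^2W\preceq\beta\Sigma^{-1}$ for some $\Sigma\succ0$ and $\beta\ge1$.

We use two classical facts. Marginals of log-concave functions are log-concave [13]. If a density $e^{-W}$ has $\nabla^2W\succeq I$, then $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ for smooth $f$ [14]. The idea of expressing curvature through second moments on a hyperplane comes from the theory of floating bodies; see [15].

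**Theorem 2.** Suppose that Assumption 2 holds and, with $\kappa=\kappa(\Sigma)$,
$$\epsilon<\beta^{-1/2}\,\bar\Phi\Big(2\sqrt{\beta(\beta\kappa^2-1)}\Big).$$
Then $\mathcal Z$ is convex and closed for all $p\in[1,\infty]$ and $\delta\ge0$.

*Proof.* Assume $\Sigma=I$. Choose $\kappa'>\kappa$ so that $L:=2\sqrt{\beta(\beta\kappa'^2-1)}$ satisfies $\epsilon<\epsilon':=\beta^{-1/2}\bar\Phi(L)$. Differentiation under the integrals below is valid because $W$ grows quadratically and $\nabla^2W$ is bounded.

First, fix $x$ and $e$ with $|x|=1$ and $e^\top x=1$. Write $\xi=se+y$ with $y\perp x$. The density of $x^\top\xi$ is $e^{-U(s)}=\int_{x^\perp}e^{-W(se+y)}dy$. Let $S:=\partial_eW$, and let $\mathbb E_s$ denote expectation given $x^\top\xi=s$. Then
$$U'(s)=\mathbb E_sS,\qquad U''(s)=\mathbb E_s\partial_e^2W-\operatorname{Var}_sS .$$
Since $W(\xi)-(x^\top\xi)^2/2$ is convex, $U''\ge1$. Thus $\operatorname{Var}_sS\le\beta|e|^2-1$, and the choice $e=x$ shows $U''\le\beta$. If $U'(u)\le L$, these bounds give
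$$\frac{T(x,u)}{1-T(x,u)}\ge\frac{\int_0^\infty e^{-L\tau-\beta\tau^2/2}d\tau}{\int_0^\infty e^{L\tau-\tau^2/2}d\tau}\ge\frac{\bar\Phi(L)}{\sqrt\beta\,\Phi(L)},$$
and so $T(x,u)\ge\epsilon'$. Hence $T(x,u)<\epsilon'$ implies $U'(u)>L$.

Second, suppose that $T(x,u)<\epsilon'$, $|e|\le\kappa'$ and $v\perp e$. For $\alpha\in\mathbb R$, the variable $Y:=v^\top\xi-\alpha$ depends only on $y$, and
$$T(x+\lambda v,u+\lambda\alpha)=\int_{x^\perp}\int_{u-\lambda Y}^\infty e^{-W(se+y)}\,ds\,dy.$$
The second derivative at $\lambda=0$ equals $e^{-U(u)}\mathbb E_u[Y^2S]$.

Let $\bar v$ be the projection of $v$ onto $x^\perp$. Integration by parts gives $\mathbb E_u[Y\partial_{\bar v}W]=|\bar v|^2$ and $\mathbb E_u(\partial_{\bar v}W)^2\le\beta|\bar v|^2$. By Cauchy–Schwarz, $|\bar v|^2\le\beta\,\mathbb E_uY^2$. The variance inequality on the hyperplane then gives
$$\operatorname{Var}_u(Y^2)\le4|\bar v|^2\,\mathbb E_uY^2\le4\beta(\mathbb E_uY^2)^2.$$
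Consequently,
$$\mathbb E_u[Y^2S]\ge U'(u)\,\mathbb E_uY^2-\sqrt{\operatorname{Var}_u(Y^2)\operatorname{Var}_uS}\ge(U'(u)-L)\,\mathbb E_uY^2\ge0.$$

Third, take $(x_i,u_i)$ as in Proposition 1. Let $\bar x$ be the point of the line through $x_0,x_1$ with the smallest Euclidean norm, with $\bar x=x_0$ if $x_0=x_1$. Since $\|\bar x\|_*\ge1-\eta$ and $\|x_\lambda\|_*\le1$, we have $|x_\lambda|/|\bar x|\le\kappa/(1-\eta)\le\kappa'$ for small $\eta$.

The quantiles of $x^\top\xi$ are continuous in $x$, and the $(1-\epsilon)$-quantile exceeds the $(1-\epsilon')$-quantile for $x\ne0$. By compactness, one sufficiently small $\eta$ therefore ensures $T(x_\lambda,u_\lambda)\le T(x_\lambda,\min\{u_0,u_1\})<\epsilon'$ for all such pairs.

Rescale $(x_\lambda,u_\lambda)$ by $1/|x_\lambda|$, and apply the second step with $e=|x_\lambda|\bar x/|\bar x|^2$, which is orthogonal to $x_1-x_0$. It shows that $\lambda\mapsto T(x_\lambda,u_\lambda)$ has a nonnegative second derivative. This proves (2). $\blacksquare$

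## III. Exact Condition for a Gaussian Reference

In this section $\mathbb P=\mathcal N(\mu,\Sigma)$, $p=1$, and $q:=\Phi^{-1}(1-\epsilon)>0$. An affine change of $\xi$, with the corresponding change of norm, reduces to $\mu=0$ and $\Sigma=I$. We work in these coordinates. By Lemma 1(b), a point with $|x|=1$ belongs to $\mathcal Z$ if and only if
$$g(u,-\ell)\ge\delta\|x\|_*,\qquad g(u,v):=\int_0^\infty\big[\epsilon-\bar\Phi(u-\tau)-\bar\Phi(v-\tau)\big]^+d\tau,\tag{3}$$
where $\delta>0$. Up to a sign convention, $g$ is the function $g_\epsilon$ of [1], whose square root is shown there to be concave where it is positive. We need a sharper curvature bound, which compares $g$ with its one-sided limit $g(\cdot,+\infty)$.

### A. Truncated Gaussian inequalities

**Definition 1.** For $a\ge0$ and $t>0$, let $P_a:=\Phi(a+t)-\Phi(a)$, and let $m_a$ be the mean of the density $\varphi(a+\tau)/P_a$ on $[0,t]$. Suppressing $t$ from the notation, define
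$$\theta_a:=t-m_a,\quad h_a:=\frac{\varphi(a+t)}{P_a},\quad g_a:=P_a\theta_a,\quad K_a:=\theta_ah_a,\quad D_a:=\frac{a+m_a}{\theta_a}.$$

**Lemma 3.** Fix $t>0$ and $0\le a\le b$. Then:

(a) $m_a\le\theta_a\le\theta_b$, $\ D_a\le D_b$, and $K_a-K_b\ge h_a(\theta_b-\theta_a)$;

(b) $h_ag_b\le\varphi(b)m_b$;

(c) $K_a\le1/2$ and $D_a\ge2K_a$.

*Proof.* First, let $\tau$ have the density in Definition 1, with variance $\omega$, and omit the index $a$. This density is nonincreasing, so it is a mixture of uniform densities on intervals $[0,s]$ with $s\le t$. Hence $m\le t/2\le\theta$ and $\mathbb E\tau^2\le2tm/3$. It follows that
$$\omega\le\tfrac23tm-m^2\le\theta^2m/t,\qquad \omega\le(\theta/t)\,\mathbb E\tau^2.\tag{4}$$
The first chain uses $t^2/3-tm+m^2\ge0$. The last inequality is equivalent to $\mathbb E\tau^2\le tm$.

Differentiation in $a$ gives $\theta'=-m'=\omega>0$ and $(\log h)'=-\theta$. By (4), $(\log(K/m))'=\omega t/(\theta m)-\theta\le0$. Therefore
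$$K_a-K_b\ge K_a(m_a-m_b)/m_a\ge h_a(\theta_b-\theta_a).$$
Integration by parts gives $am+\mathbb E\tau^2=1-th\le1$. So (4) yields $(a+t)\omega\le\theta(am+\mathbb E\tau^2)\le\theta$. This says that $D=(a+t)/\theta-1$ is nondecreasing, and (a) follows.

Second, let $I_0,I_1,I_2$ be the integrals of $1$, $\tau$, $t-\tau$ against $e^{-b\tau-\tau^2/2}$ on $[0,t]$. Let $J_0,J_1,J_2$ be the same integrals against $e^{-b\tau}$. Then $\varphi(b)m_b/g_b=I_1/(I_0I_2)$, $I_0\le J_0$, and $I_2\le J_2$.

The density proportional to $\tau e^{-b\tau}$ on $[0,t]$ has second moment at most $t^2/2$, its value at $b=0$. Jensen's inequality thus gives $I_1\ge e^{-t^2/4}J_1$. Moreover, $tJ_1\ge J_0J_2$. Equality holds at $b=0$, and for $b>0$,
$$b^3(tJ_1-J_0J_2)=(1-e^{-bt})^2-(bt)^2e^{-bt}\ge0$$
because $2\sinh(bt/2)\ge bt$. Jensen's inequality also gives $\int_0^te^{-\tau^2/2}d\tau\ge te^{-t^2/6}$. We obtain (b) from
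$$h_a\le h_0\le e^{-t^2/3}/t\le e^{-t^2/4}/t\le\varphi(b)m_b/g_b .$$

Third, the density is at least $h$, so $m\ge ht^2/2$ and $K\le2m\theta/t^2\le1/2$. By (a), it suffices to prove $D\ge2K$ at $a=0$, where $D/K=(e^{t^2/2}-1)/\theta^2$. There, integration by parts gives
$$\theta-m=\mathbb E[t-2\tau]=\mathbb E[\tau^2(t-\tau)]\le t^2m/4\le t^3/8.$$
Hence $\theta\le t/2+t^3/16$, and $2\theta^2\le t^2/2+t^4/8+t^6/128\le e^{t^2/2}-1$. $\blacksquare$

### B. Curvature of $g$

**Proposition 2.** On $\{g>0\}$, the function $g$ is smooth and has positive partial derivatives. At each point of this set there is a $t>0$ such that
$$\nabla^2g\preceq\frac{K_q}{g}\,\nabla g\nabla g^\top\qquad\text{and}\qquad u\,\partial_ug+v\,\partial_vg\ge(1+D_q)\,g .$$

*Proof.* Let $t>0$ solve $\bar\Phi(u-t)+\bar\Phi(v-t)=\epsilon$. It depends smoothly on $(u,v)$. Put $a:=u-t$ and $b:=v-t$. Both exceed $q$, and by symmetry we assume $a\le b$. Direct computation gives $g=g_a+g_b$ and $\nabla g=(P_a,P_b)$. The second derivative of $g$ in a direction $(u',v')$ is
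$$\varphi(u)u'^2+\varphi(v)v'^2-\frac{(u'-v')^2}{1/\varphi(a)+1/\varphi(b)}.\tag{5}$$
By Lemma 3(a), $uP_a+vP_b-g=D_ag_a+D_bg_b\ge D_qg$, which is the second claim.

Since $K_a\le K_q$, it remains to bound (5) by $K_a(P_au'+P_bv')^2/g$. We use $\varphi(u)=K_aP_a/\theta_a$, $\varphi(v)=K_bP_b/\theta_b$, and the identity
$$\frac{(P_au'+P_bv')^2}{g}=\frac{P_a}{\theta_a}u'^2+\frac{P_b}{\theta_b}v'^2-\frac{(u'/\theta_a-v'/\theta_b)^2}{1/g_a+1/g_b}.$$
The desired bound becomes $(u'-\theta_av'/\theta_b)^2\le AB$, where
$$A:=\frac{(u'-v')^2}{1/\varphi(a)+1/\varphi(b)}+(K_a-K_b)\frac{P_b}{\theta_b}v'^2,\qquad B:=\frac1{\varphi(u)}+\frac{\theta_a}{h_ag_b}.$$

Write $u'-\theta_av'/\theta_b=(u'-v')+v'(\theta_b-\theta_a)/\theta_b$. By Cauchy–Schwarz, its square is at most $AB'$, where
$$B':=\frac1{\varphi(a)}+\frac1{\varphi(b)}+\frac{(\theta_b-\theta_a)^2}{g_b(K_a-K_b)}$$
and the last term is omitted if $a=b$. Finally, $\varphi(a)\ge\varphi(u)$ and Lemma 3(a),(b) give
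$$B'\le\frac1{\varphi(u)}+\frac{m_b}{h_ag_b}+\frac{\theta_b-\theta_a}{h_ag_b}=\frac1{\varphi(u)}+\frac{m_a}{h_ag_b}\le B.\qquad\blacksquare$$

### C. Characterization of the admissible norms

For orthonormal $x,y$, we call $\nu(\alpha):=\|x\cos\alpha+y\sin\alpha\|_*$ a *profile* of the norm. Recall that a continuous, positively homogeneous function on a plane is convex if and only if its restriction $r$ to the unit circle satisfies $r''+r\ge0$ in the sense of distributions. In particular, $\nu$ is Lipschitz and twice differentiable almost everywhere, and the singular part of $\nu''$ is nonnegative.

**Theorem 3.** Fix $\epsilon\in(0,1/2)$. The set $\mathcal Z$ is convex for every $\delta>0$ if and only if every profile satisfies
$$1+\frac{\nu''}{\nu}\ \ge\ \sup_{t>0}\Big\{K_q\Big(\frac{\nu'}{\nu}\Big)^2-D_q\Big\}\quad\text{almost everywhere.}\tag{6}$$

*Proof.* First, suppose that (6) holds, and fix $\delta>0$. For $|x|=1$, (3) shows that $r=\rho(x,c)$ solves $g(r+c,r-c)=\delta\|x\|_*$. By the implicit function theorem, $r$ is a smooth function of $(c,\|x\|_*)$, increasing in the second argument. In particular, $\rho$ is continuous where $x\ne0$. In Lemma 1(c), it therefore suffices to consider segments whose endpoints have linearly independent $x$-components.

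On the plane spanned by such endpoints, $c$ is a linear function of $x$. Let $x$ run over the unit circle with angle $\alpha$, so that $c''=-c$. We must show $r''+r\ge0$. The singular part of $r''$ is that of $\nu''$ multiplied by a positive function, so it is nonnegative.

For the remaining part, put $u=r+c$ and $v=r-c$. Then $u''+u=v''+v=r''+r$. Differentiating $g(u,v)=\delta\nu$ once gives $u'\partial_ug+v'\partial_vg=g\nu'/\nu$. Differentiating again and using Proposition 2, we obtain almost everywhere
$$\begin{aligned}(\partial_ug+\partial_vg)(r''+r)&=g\frac{\nu''}{\nu}+u\,\partial_ug+v\,\partial_vg-(u',v')\nabla^2g\,(u',v')^\top\\&\ge g\Big[1+\frac{\nu''}{\nu}+D_q-K_q\Big(\frac{\nu'}{\nu}\Big)^2\Big]\ge0 .\end{aligned}$$
Hence $\mathcal Z$ is convex.

Second, suppose that $\mathcal Z$ is convex for every $\delta>0$. The function $\bar g(u):=g(u,+\infty)$ is an increasing bijection from $(q,\infty)$ to $(0,\infty)$. With $t=u-q$, it satisfies
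$$\bar g=g_q,\qquad \bar g'=P_q,\qquad\bar g''=K_q\bar g'^2/\bar g,\qquad u\bar g'=(1+D_q)\bar g.$$
The function $\psi(x):=\inf\{u:(x,\ell,u)\in\mathcal Z\text{ for some }\ell\}$ is convex and positively homogeneous. By (3) and monotone convergence, $\bar g(\psi(x))=\delta\|x\|_*$ when $|x|=1$.

Fix a profile and an angle at which it is twice differentiable. At this angle, the same computation for the restriction of $\psi$ to the circle gives
$$0\le\bar g'\cdot(\psi''+\psi)=\bar g\Big[1+\frac{\nu''}{\nu}+D_q-K_q\Big(\frac{\nu'}{\nu}\Big)^2\Big].$$
As $\delta$ ranges over $(0,\infty)$, so does $t=\psi-q$. This proves (6). $\blacksquare$

To make the condition explicit, let $\zeta$ be standard Gaussian and define
$$C_\epsilon:=\inf_{t>0}\frac{D_q}{K_q}=\inf_{u>q}\frac{e^{(u^2-q^2)/2}-1}{\big(u-\mathbb E[\zeta\mid q\le\zeta\le u]\big)^2}.$$

**Corollary 1.** Let $\mathbb P=\mathcal N(\mu,\Sigma)$ and $p=1$.

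(a) If $\kappa(\Sigma)^2\le1+C_\epsilon$, then $\mathcal Z$ is convex for every $\delta>0$. For each $\kappa>\sqrt{1+C_\epsilon}$, some norm of distortion $\kappa$ and some $\delta>0$ make $\mathcal Z$ nonconvex.

(b) $\max\{2,q^2\}\le C_\epsilon\le7(q^2+2)$.

(c) For $\Sigma=I$ and the $1$-norm or the $\infty$-norm, $\mathcal Z$ is convex for every $\delta>0$ if and only if $n\le1+C_\epsilon$.

(d) $\mathcal Z$ is convex for all $\epsilon\in(0,1/2)$ and $\delta>0$ if and only if $x\mapsto\sqrt{|\Sigma^{1/2}x|\,\|x\|_*}$ is convex. For an ellipsoidal norm, this holds if and only if $\kappa(\Sigma)^2\le17+12\sqrt2$.

*Proof.* (a) The gradient of the dual norm restricted to a plane has length $\sqrt{\nu^2+\nu'^2}\le\max\nu\le\kappa\nu$. Hence $(\nu'/\nu)^2\le C_\epsilon$, and the right side of (6) is nonpositive. The left side is always nonnegative.

Conversely, take $\|x\|_*=\max\{|x|,\kappa|x_1|\}$. It has the profile $\kappa\cos\alpha$ for $0<\alpha<\arctan\sqrt{\kappa^2-1}$. Near the right end of this interval, $\nu''+\nu=0$ and $(\nu'/\nu)^2>C_\epsilon$, so (6) fails.

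(b) Lemma 3(c) gives $C_\epsilon\ge2$. By Theorem 1, all norms with $\kappa^2<1+q^2$ give convexity, so (a) forces $C_\epsilon\ge q^2$. For the upper bound, take $u=\sqrt{q^2+2}$. Then $\theta_q\ge(u-q)/2\ge1/(2u)$, and $C_\epsilon\le4(e-1)u^2$.

(c) Both norms have distortion $\sqrt n$, so sufficiency follows from (a). Consider the plane spanned by $(1,0,\dots,0)$ and $(0,1,\dots,1)$. The $\infty$-norm has the profile $\cos\alpha$ for $0<\alpha<\arctan\sqrt{n-1}$. The $1$-norm has the profile $\cos\alpha+\sqrt{n-1}\sin\alpha$ for $0<\alpha<\pi/2$. In both cases $\nu''+\nu=0$ and $(\nu'/\nu)^2$ approaches $n-1$. So (6) fails if $n-1>C_\epsilon$.

(d) By Lemma 3(c), $K_qs-D_q\le(s/2-1)^+$ for $s\ge0$. Letting $q\downarrow0$ and then $t\downarrow0$ gives $K_q\to1/2$ and $D_q\to1$. Since $1+\nu''/\nu\ge0$, condition (6) holds for all $\epsilon$ if and only if
$$2+\nu''/\nu\ge\tfrac12(\nu'/\nu)^2\quad\text{almost everywhere.}$$
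This is $(\sqrt\nu)''+\sqrt\nu\ge0$, and the singular part is automatically nonnegative. The first claim follows.

For an ellipsoidal norm, after a rotation $\nu^2$ is proportional to $1+y$, where $y=b\cos2\alpha$ and $0\le b<1$. The inequality becomes $1+y+\frac34y^2\ge\frac34b^2$ for $|y|\le b$. The left side has its minimum $2/3$ at $y=-2/3$, so the condition is $b^2\le8/9$. Equivalently, $(1+b)/(1-b)\le17+12\sqrt2$. The maximum of this ratio over all planes is $\kappa(\Sigma)^2$. $\blacksquare$

The last computation recovers the condition of Lin and Sinnamon [16] for convexity of a product of two quadratic forms. For Euclidean transport, $\kappa(\Sigma)^2$ is the condition number of $\Sigma$.

Parts (a) and (b) show that every norm of distortion at most $\sqrt3$ is admissible at every $\epsilon<1/2$. They also show that the critical risk level for distortion $\kappa$ is $\exp(-\Theta(\kappa^2))$, so the exponent in (1) has the optimal order. As an illustration only, approximate evaluation gives $C_{0.05}\approx16.4$ and $C_{0.01}\approx27$, that is, distortions up to about $4.2$ and $5.3$.

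Theorem 3 concerns a Gaussian center, $p=1$, and all radii simultaneously. For other centers and orders, Theorems 1 and 2 give sufficient conditions only.

## IV. Conic Approximation of $\mathcal Z$

Let $\mathbb P=\mathcal N(0,\Sigma)$ and $\sigma(x)=|\Sigma^{1/2}x|$, with any $p$ and $\delta$, and suppose that $\mathcal Z$ is convex. A nonzero mean only shifts $\ell$ and $u$ by $x^\top\mu$. We combine planar polygons, as in [1], [3], through the standard convex hull formulation of a union of cones [17].

Fix $\eta>0$. On the dual unit sphere, $\sigma$ ranges over an interval $[r_0,\kappa r_0]$. By Lemma 1(b), the set of $(\ell,u)$ feasible for such an $x$ depends only on $r=\sigma(x)$. We denote it by $\mathcal Z_r$. It is closed, convex, and invariant under $(\ell,u)\mapsto(-u,-\ell)$, and its points satisfy $\ell\le-rq$ and $u\ge rq$. Put
$$N:=\max\{1,\lceil\log\kappa/\log(1+\eta)\rceil\},\qquad r_j:=r_0\kappa^{j/N}.$$

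For $j=1,\dots,N$, let $u^0:=\inf\{u:(\ell,u)\in\mathcal Z_{r_j}\}$ and $u^i:=(1+\eta)^iu^0$. Stop at the first $i\ge1$ with $(-u^i,u^i)\in\mathcal Z_{r_j}$. For each $i\ge1$ up to this index, let $\ell^i$ be the largest value with $(\ell^i,u^i)\in\mathcal Z_{r_j}$. Define the polyhedron
$$\Pi_j:=\operatorname{conv}\{(\ell^i,u^i),(-u^i,-\ell^i)\}_i+(\mathbb R_-\times\mathbb R_+).$$
With the convention $0\cdot\Pi_j:=\mathbb R_-\times\mathbb R_+$, let
$$\hat{\mathcal Z}:=\Big\{\sum_{j=1}^N(x_j,\ell_j,u_j):\ \exists s_j\ge\|x_j\|_*,\ \ \sigma(x_j)\le r_js_j,\ \ (\ell_j,u_j)\in s_j\Pi_j\Big\}.$$
This set is second-order conic representable whenever $\|\cdot\|_*$ is.

**Proposition 3.** We have $\hat{\mathcal Z}\subseteq\mathcal Z$. Moreover, $(x,\ell,u)\in\mathcal Z$ implies $\big(x,(1+\eta)^2\ell,(1+\eta)^2u\big)\in\hat{\mathcal Z}$.

*Proof.* First, $(1+\eta)\mathcal Z_{r_j}\subseteq\Pi_j\subseteq\mathcal Z_{r_j}$. The right inclusion follows from convexity. For the left one, take $(\ell,u)\in\mathcal Z_{r_j}$, with $u\le-\ell$ by symmetry. If $u$ is at least the last grid value, then $(\ell,u)\in\Pi_j$. Otherwise $u^{i-1}\le u<u^i$ for some $i$, and then $\ell\le\ell^i$ and $(1+\eta)u\ge u^i$. In both cases $(1+\eta)(\ell,u)\in\Pi_j$.

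Second, consider a summand with $x_j\ne0$. Whenever $u_j-s_j\tau\ge0$ and $\tau\ge0$,
$$\frac{u_j-\|x_j\|_*\tau}{\sigma(x_j)}\ge\frac{u_j/s_j-\tau}{r_j},$$
and the same holds for the lower tail. Since $\epsilon<1/2$, only such $\tau$ matter in the test of Lemma 1(b) for $(\ell_j,u_j)/s_j\in\mathcal Z_{r_j}$. Thus the summand lies in $\mathcal Z$. Summands with $x_j=0$ lie in $\mathcal Z$ by Lemma 1(a). As $\mathcal Z$ is a convex cone, $\hat{\mathcal Z}\subseteq\mathcal Z$.

Third, let $(x,\ell,u)\in\mathcal Z$. The case $x=0$ is immediate, so assume $\|x\|_*=1$ and $r_{j-1}\le\sigma(x)\le r_j$. Multiplying $\ell$, $u$ and $\sigma(x)$ by $r_j/\sigma(x)\in[1,1+\eta]$ does not increase $V(\cdot,\tau)$. Hence $(1+\eta)(\ell,u)\in\mathcal Z_{r_j}$ and $(1+\eta)^2(\ell,u)\in\Pi_j$. Using only the $j$th summand, with $s_j=1$, proves the claim. $\blacksquare$

## References

[1] H. Shen and R. Jiang, "Wasserstein two-sided chance constraints with an application to optimal power flow," arXiv:2204.00191, 2022.

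[2] H. Shen and R. Jiang, "Convex chance-constrained programs with Wasserstein ambiguity," *Operations Research*, pp. 2264–2280, 2025.

[3] M. Lubin, D. Bienstock, and J. P. Vielma, "Two-sided linear chance constraints and extensions," arXiv:1507.01995, 2015.

[4] A. M. Fathabad, J. Cheng, K. Pan, and B. Yang, "Asymptotically tight conic approximations for chance-constrained AC optimal power flow," *European Journal of Operational Research*, 2023.

[5] N. Jiang and W. Xie, "ALSO-X and ALSO-X+: Better convex approximations for chance constrained programs," arXiv:2012.04763, 2020.

[6] W. Xie, "On distributionally robust chance constrained programs with Wasserstein distance," *Mathematical Programming*, 2021.

[7] Z. Chen, D. Kuhn, and W. Wiesemann, "Data-driven chance constrained programs over Wasserstein balls," *Operations Research*, 2024.

[8] S. Dey, S. Mehrotra, and A. Subramanyam, "On solving chance-constrained models with Gaussian mixture distribution," arXiv:2511.16960, 2025.

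[9] S. Dey and S. Mehrotra, "Robust chance-constrained optimization using a continuous parameter space Wasserstein-2 ambiguity set of Gaussian mixtures," arXiv:2607.17018, 2026.

[10] Y. Wang, N. Jiang, and H. Shen, "On sequential convex approximations of Wasserstein distributionally robust chance constrained programs," arXiv:2611.41199, 2026.

[11] R. Henrion and C. Strugarek, "Convexity of chance constraints with independent random variables," *Computational Optimization and Applications*, 2008.

[12] W. van Ackooij and J. Malick, "Eventual convexity of probability constraints with elliptical distributions," *Mathematical Programming*, 2019.

[13] A. Prékopa, "On logarithmic concave measures and functions," *Acta Scientiarum Mathematicarum (Szeged)*, 1973.

[14] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *Journal of Functional Analysis*, 1976.

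[15] M. Meyer and S. Reisner, "A geometric property of the boundary of symmetric convex bodies and convexity of flotation surfaces," *Geometriae Dedicata*, 1991.

[16] M. Lin and G. Sinnamon, "A condition for convexity of a product of positive definite quadratic forms," *SIAM Journal on Matrix Analysis and Applications*, 2011.

[17] S. Ceria and J. Soares, "Convex programming for disjunctive convex optimization," *Mathematical Programming*, 1999.
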